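# Lower Bounds for Closed-Form Objective Updates in Concave Minimization over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli and Thoai make simplicial branch-and-bound finite for every concave objective by adding a concave function which vanishes exactly at the vertices of the feasible polytope. Without degeneracy the sum of the $n$ smallest slacks is such a function. In general they use a function evaluated by pivoting. We prove lower bounds for replacing the latter by an expression built from affine functions through the usual composition rule for concave functions. For every $\varepsilon>0$ and all large $n$ there is an explicit matrix, with $n$ columns and polynomially many rows, for which any single expression that works for all right-hand sides has size at least $2^{n^{1-\varepsilon}}$. Arbitrary concave operations with up to $n^{1-\varepsilon}$ arguments are allowed, and listing all bases gives size $2^{O(n\log n)}$. For one fixed polytope we obtain the bound $2^{n^{1/2-\varepsilon}}$, provided that the affine functions and the operations are nonnegative and the latter have at most $n^{1/2-\varepsilon}$ arguments. Both results rest on an exponential monotone circuit lower bound for recognizing the spanning subsets of a family of real vectors.

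**Key words:** Concave minimization, Branch-and-bound, Degeneracy, Objective updates, Monotone circuits.

## 1. Introduction

We are concerned with the problem

$$\min\{f(x):\ x\in P\},\tag{1.1}$$

where $f$ is concave and $P=\{x\in R^n: a_jx\le b_j,\ j=1,\dots,m\}$ is a full-dimensional polytope with constraint matrix $A$. We write $V(P)$ for the vertex set of $P$ and $X^*(f,P)$ for the set of optimal solutions.

Locatelli and Thoai [12] showed that a simplicial algorithm with normal subdivisions, local searches and concavity cuts solves (1.1) in finitely many iterations whenever $X^*(f,P)\subseteq V(P)$. To enforce this inclusion they add to $f$ one of two functions of the slacks $y_j=b_j-a_jx$:

$$g=\min_{|J|=n}\ \sum_{j\in J}y_j,\qquad \tilde g=\min_{\{a_j:\ j\in J\}\ \text{a basis}}\ \sum_{j\in J}y_j .\tag{1.2}$$

The function $g$ can be written with $O(mn)$ sums and minima, but it is only guaranteed to work if the optimal vertices are nondegenerate. The function $\tilde g$ always works. Its evaluation requires tests of linear independence, and the final algorithm of [12] turns to it only as a last resort.

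This raises the question whether some update has both the short closed form of $g$ and the generality of $\tilde g$. There is much freedom, because an update need not approximate $\tilde g$. It only needs to have the same zeros in $P$.

We give a negative answer in two settings, each of which contains both functions (1.2).

- Suppose that one expression in $(x,b)$ has to work for all right-hand sides $b$. Then size $2^{n^{1-\varepsilon}}$ may be necessary, with $m$ polynomial in $n$, even if arbitrary concave operations with up to $n^{1-\varepsilon}$ arguments are available (Theorem 2). Writing out all the bases in (1.2) is therefore optimal up to a factor $O(n^{\varepsilon}\log n)$ in the exponent.
- Suppose that the expression may be designed for a single polytope, but uses only nonnegative affine functions and nonnegative operations with at most $n^{1/2-\varepsilon}$ arguments. Then size $2^{n^{1/2-\varepsilon}}$ may be necessary (Theorem 3).

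Related lower bounds are known. Jukna and Seiwert proved that the minimum weight of a spanning tree requires an exponential number of sums and minima [10]. They also reduced approximation by such expressions to monotone Boolean circuits, and obtained hard matroids by counting [11]. Hertrich and Loho [8] bounded the size of input-convex neural networks from below by extension complexity; for circuits with scalar multiplications see [9]. Extension complexity cannot settle our question, since there is always a valid update given by a small linear program (Remark 1).

The closest work is that of Cavalar, Fabris, Mukhopadhyay, Srinivasan and Yehudayoff [4]. They study monotone circuits which decide whether a subset of $m$ given vectors has full rank. Over the field with two elements they prove the bound $2^{m^{1/3-o(1)}}$. Over the reals, which is the case needed for polytopes, they prove $m^{\Omega(\sqrt{\log m})}$ for a random family. They ask whether the real bound can be made exponential, whether the family can be explicit, and whether the vectors can have a bounded number of nonzero entries. Theorem 1 gives a family of integer vectors with all three properties. Exponential bounds for the different problem of spanning one prescribed vector appear in [6].

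Section 2 defines the updates and the expressions. Section 3 proves the circuit lower bound. Sections 4 and 5 apply it to the two settings above.

## 2. Objective updates and concave expressions

Throughout, $[p]=\{1,\dots,p\}$ and logarithms are to base 2.

DEFINITION 1 A *vertex penalty* for $P$ is a concave function $h:P\to R$ which is zero on $V(P)$ and positive on $P\setminus V(P)$.

The finiteness argument of [12] needs an update which creates no new optimal solutions and leaves only vertices optimal. Up to a constant, the vertex penalties are the only updates which achieve this for every objective.

OBSERVATION 1 *Let $h:P\to R$ be concave. The inclusion $X^*(f+h,P)\subseteq X^*(f,P)\cap V(P)$ holds for all concave $f$ if and only if $h$ differs from a vertex penalty by a constant.*

Proof. If $h$ is a vertex penalty, then $f+h\ge f$, with equality exactly at the vertices. Since $f$ attains its minimum at a vertex, the inclusion follows.

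Conversely, let $v,v'\in V(P)$, and let $\ell$ be a linear function whose only minimizer over $P$ is $v$. For each $\eta>0$ the inclusion forces $v$ to minimize $\eta\ell+h$. Letting $\eta\to0$ gives $h(v)\le h(v')$. So $h$ is constant on $V(P)$, and this constant is its minimum. Taking $f=0$ shows that the minimum is attained nowhere else. □

DEFINITION 2 Let $D$ be a convex set. A *concave expression* over $D$, of *size* $N$ and *arity* $r$, is a sequence of functions $h_1,\dots,h_N:D\to R$. Each term is either affine, or is obtained by substituting earlier terms into a concave function $\varphi$ of at most $r$ arguments with values in $R\cup\{-\infty\}$. The operation $\varphi$ must be nondecreasing in every argument occupied by a nonaffine term. The expression *represents* $h_N$.

The expression is *nonnegative* if its affine terms are nonnegative on $D$ and each operation is nonnegative on the nonnegative orthant.

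This is the composition rule of disciplined convex programming [7] and, up to sign, of input-convex networks [3]. Here the operations are not taken from a fixed library, all real constants are allowed, and terms may be reused. Sums, minima and geometric means of many terms split into operations with two arguments.

Both functions (1.2) have nonnegative expressions of arity 2 over $\{(x,b):Ax\le b\}$. For $g$, let $\sigma_{i,j}$ be the sum of the $i$ smallest among $y_1,\dots,y_j$. The recursion

$$\sigma_{i,j}=\min\{\sigma_{i,j-1},\ \sigma_{i-1,j-1}+y_j\}$$

gives size $O(mn)$. For $\tilde g$, listing the bases gives size $2^{O(n\log m)}$. Some bound on the arity is needed in any lower bound, since $\tilde g$ is itself one concave operation on $m$ slacks.

REMARK 1 The function

$$\psi(x,b)=\sum_{i=1}^n\max\{d_i:\ A(x+d)\le b,\ A(x-d)\le b\}$$

is concave in $(x,b)$. It is a vertex penalty, because the symmetric set of admissible $d$ reduces to $\{0\}$ exactly when $x$ is a vertex. It is also the optimal value of a linear program with $2mn$ constraints. Thus the bounds below fail if maximization over auxiliary variables is admitted as an operation, and they do not follow from the size of extended formulations.

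## 3. Vectors whose spanning subsets are hard to recognize

Fix an integer $q\ge6$, and put $\delta=1/q$ and $k=16q+1$. Let $e_1,\dots,e_p$ be the unit vectors of $R^p$, where $p$ is sufficiently large in terms of $q$. Put $E=[p]^k$ and $\mu=|E|=p^k$. For $j=(j_1,\dots,j_k)\in E$ define

$$a_j=\sum_{l=1}^k(-1)^l e_{j_l}.\tag{3.3}$$

A set $T\subseteq E$ is *spanning* if the vectors $a_j$, $j\in T$, span $R^p$. For every $s\in[p]$ the index $j=(v,s,\dots,s)$ gives $a_j=-e_v$. Hence $E$ is spanning, and it remains so when any one element is removed.

For $d\in\{0,1\}^p$ let

$$R_d=\{j\in E:\ a_jd=0\}.$$

If $d\ne0$, then $R_d$ is not spanning.

A *monotone circuit* has as inputs the statements "$j\in T$" and the constants true and false. Its gates are conjunctions and disjunctions of two arguments. We bound the number of gates by Razborov's approximation method [1, 15], in the form based on robust sunflowers [16]. As in [4], the circuit is tested on small random sets and on the sets $R_d$.

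The only result used without proof is the spread lemma of [2, 5], in the form given in [14, Theorem 1.2].

PROPOSITION 1 *There is an absolute constant $C$ with the following property. Let $\kappa>1$ and $\ell\ge2$. Let $Q$ be a random subset of a finite set, with $|Q|\le\ell$ and $\Pr[S\subseteq Q]\le\kappa^{-|S|}$ for every $S$. Let $L$ contain each element of the finite set independently with probability $\rho\ge C(\log\ell)/\kappa$. Then, with probability at least $0.9$, $L$ contains a set in the support of $Q$.*

The next proposition is the main step. Its first part, the passage to a spread subfamily, is a weighted form of a standard device (see, e.g., [13]). Its second part adapts the recursion on unions and intersections of sections used for the Sauer–Shelah lemma [17]. We put

$$\Lambda=p^{k-3},\qquad \kappa=p^{1-\delta},\qquad B=p^{1-4\delta}.$$

PROPOSITION 2 *Let $1\le t\le B$, and let $\mathcal G$ be a family of more than $\Lambda^t$ subsets of $E$, each with $t$ elements. Then some member of $\mathcal G$ has a proper subset $Z$ such that*

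$$Y=\{d\in\{0,1\}^p:\ Z\subseteq R_d,\ \text{and no member of }\mathcal G\text{ is contained in }R_d\}$$

*has fewer than $2^{p-B}$ elements.*

Proof. All asymptotic estimates below are uniform in $t$ and $\mathcal G$.

*Part 1: choice of $Z$.* Write each member of $\mathcal G$ as a $t\times k$ array with entries in $[p]$, whose rows are its elements in some order. Let $\Omega=[t]\times[k]$ be the set of cells.

The *weight* of a set $J\subseteq\Omega$ is a product over the rows. A row with $c<k$ cells in $J$ contributes $\kappa^c$, and a row contained in $J$ contributes $\Lambda$. Choose $J$ and $\alpha\in[p]^J$ so as to maximize the weight of $J$ times the number of arrays that agree with $\alpha$ on $J$. Let $\mathcal H$ be the set of these arrays. Maximality has three consequences.

(a) $J\ne\Omega$. Indeed, the empty set gives a value greater than $\Lambda^t$, whereas $\Omega$ gives at most $\Lambda^t$.

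(b) A row which is not contained in $J$ has at most $3q$ cells in $J$. Suppose it has $c$ such cells, with $3q<c<k$. Extend $\alpha$ to the whole row in the way which is most frequent in $\mathcal H$. The number of arrays is divided by at most $p^{k-c}$. The weight is multiplied by $\Lambda/\kappa^c=p^{k-c+c\delta-3}>p^{k-c}$, which contradicts maximality.

(c) If $x$ is uniform in $\mathcal H$, then $Q=\{(\pi,x_\pi):\pi\in\Omega\setminus J\}$ satisfies $\Pr[S\subseteq Q]\le\kappa^{-|S|}$ for all $S\subseteq\Omega\times[p]$. Indeed, $\Lambda\ge\kappa^k$, so every cell added to $J$ multiplies the weight by at least $\kappa$.

Let $Z$ consist of the elements of $E$ which $\alpha$ places in the rows contained in $J$. By (a), $Z$ is a proper subset of each member of $\mathcal H$. Let $U\subseteq[p]$ be the set of values of $\alpha$, so that $|U|\le kt$.

We assume that $|Y|\ge2^{p-B}$ and derive a contradiction.

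*Part 2: frozen and free indices.* Let $L$ contain each pair in $\Omega\times[p]$ independently with probability $\rho=(\log p)^2/\kappa$. By (c) and Proposition 1, with probability at least $0.9$,

$$\exists\,x\in\mathcal H:\quad(\pi,x_\pi)\in L\quad\forall\,\pi\in\Omega\setminus J.\tag{3.4}$$

For $v\in[p]$ let $L_v=\{\pi:(\pi,v)\in L\}$ and $\nu_v=|L_v|$. The $\nu_v$ are independent binomial variables with mean $\lambda=kt\rho\le1/4$.

Starting from $Y_p=Y$, we construct sets $Y_v\subseteq\{0,1\}^v$ in decreasing order of $v$. Given $Y_v$, let $Y_v^0,Y_v^1\subseteq\{0,1\}^{v-1}$ be its sections according to the last coordinate, and put

$$\xi_v=|Y_v^0\,\triangle\,Y_v^1|\,/\,|Y_v|.$$

There are three cases.

1. If $v\in U$, or $\nu_v\ge2$, or both $\nu_v=1$ and $\xi_v>1/2$, call $v$ *frozen*. Let $Y_{v-1}=Y_v^{\beta_v}$ be the larger section, with $\beta_v=0$ in case of a tie.
2. If $v$ is not frozen and $\nu_v=1$, call $v$ *free*. Let $Y_{v-1}=Y_v^0\cap Y_v^1$.
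3. If $v$ is not frozen and $\nu_v=0$, let $Y_{v-1}=Y_v^0\cup Y_v^1$.

Put $\theta_v=|Y_v|/2^v$. The ratio $\theta_{v-1}/\theta_v$ is at least $1$ in the first case, equals $1-\xi_v\ge1/2$ in the second, and equals $1+\xi_v$ in the third. In particular all the sets $Y_v$ are nonempty. Extending the only element of $Y_0$ one coordinate at a time, we obtain the following property.

(d) For every assignment of bits to the free indices there is a $d\in Y$ which has these bits and satisfies $d_v=\beta_v$ for all frozen $v$.

The number $\xi_v$ depends only on $\nu_{v+1},\dots,\nu_p$. Moreover $\Pr[\nu_v=0]\ge1-\lambda$ and $\Pr[\nu_v=1]\le\lambda$. We use $\log(1+\xi)\ge\xi$ on $[0,1]$ and $\log(1-\xi)\ge-2\xi$ on $[0,1/2]$. For $v\notin U$ they give

$$\mathbb E\log(\theta_{v-1}/\theta_v)\ge(1-3\lambda)\,\mathbb E\xi_v\ge\tfrac14\,\mathbb E\xi_v .$$

For $v\in U$ the logarithm is nonnegative. The sum of all these logarithms is $\log(1/\theta_p)\le B$. Therefore

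$$\sum_{v\notin U}\Pr[\xi_v>1/2]\le2\sum_{v\notin U}\mathbb E\xi_v\le8B.\tag{3.5}$$

*Part 3: every row meets few frozen indices.* Call a pair $(\pi,v)\in L$ frozen if $v$ is frozen, and let $M$ be the number of frozen pairs. We bound the contributions to $\mathbb EM$ separately.

- The indices in $U$ contribute at most $\lambda kt$.
- The indices with $\nu_v\ge2$ contribute at most $\sum_v\mathbb E[\nu_v(\nu_v-1)]\le p\lambda^2$.
- The other frozen indices contribute at most $8\lambda B$, by (3.5) and the independence of $\nu_v$ and $\xi_v$.

Hence

$$\mathbb EM/t\le k\rho\,(kB+kp\rho B+8B)=O(p^{-2\delta}\log^4p).$$

By Markov's inequality, $M\le tp^{-\delta}$ with probability $1-o(1)$.

Condition on values of $\nu_1,\dots,\nu_p$ for which $M\le tp^{-\delta}$. They determine the frozen indices. The sets $L_v$ are now independent and uniformly distributed subsets of $\Omega$ of the given sizes. Generate each of them by drawing cells without replacement. Then $M$ of the draws produce frozen pairs, and any $q$ prescribed draws all fall into a prescribed row with probability at most $t^{-q}$. So the probability that some row receives $q$ or more frozen pairs is at most

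$$t\,(M/t)^q\le t/p=o(1).$$

It follows that there is an outcome $L$ for which (3.4) holds and every row receives fewer than $q$ frozen pairs. Fix this outcome and the array $x$.

*Part 4: the contradiction.* Every entry of $x$ is frozen or free. A free index occurs in at most one cell of $x$, because it lies outside $U$ and has $\nu_v=1$.

Consider a row which is not contained in $J$, and let $j\in E$ be its content. By (b) and Part 3, at most $4q$ of its cells hold frozen indices. When these indices take the values $\beta_v$, they contribute to $a_jd$ an integer of absolute value at most $4q$. In (3.3) each sign occurs at least $8q$ times, so for each sign at least $4q$ cells hold free indices. Their bits can therefore be chosen so that $a_jd=0$.

Different rows use different free indices, so these choices can be made in all such rows at once. By (d) they are realized by some $d\in Y$. The remaining rows belong to $Z\subseteq R_d$. Thus the member $x$ of $\mathcal G$ is contained in $R_d$, contrary to the definition of $Y$. □

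THEOREM 1 *Let $q\ge6$ be fixed and let $p$ be sufficiently large. A monotone circuit which accepts all spanning subsets of $E$, and rejects $R_d$ for all $d\in\{0,1\}^p\setminus\{0\}$, has at least $2^{p^{1-5/q}}$ gates.*

Proof. Let $s$ be the number of gates and put $w=\lceil p^{1-5\delta}\rceil$. Then $w\log p=o(B)$. Let $d$ be uniform in $\{0,1\}^p$, and let $T$ be the set formed by $p^2$ independent uniform elements of $E$.

We first show that $T$ is spanning with probability at least $1/2$. Let $z\in\{0,1\}^p$ have a fraction $\tau\ge1/p$ of ones. Since $k$ is odd, for uniform $j$ the integer $a_jz$ is odd with probability

$$\tfrac12\left(1-(1-2\tau)^k\right)\ge\min\{\tau,1/2\}\ge1/p.$$

Hence the vectors indexed by $T$ fail to have rank $p$ modulo 2 with probability at most $2^p(1-1/p)^{p^2}\le(2/e)^p$. If they have rank $p$ modulo 2, then one of their $p\times p$ minors is odd, and they span $R^p$.

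Say that a family of subsets of $E$ *accepts* a set if that set contains one of its members. We attach to each node of the circuit a family whose members have at most $w$ elements. The input "$j\in T$" receives $\{\{j\}\}$. The constants false and true receive the empty family and $\{\emptyset\}$. If the arguments of a gate have families $\mathcal F_1,\mathcal F_2$, the family of the gate is constructed as follows.

1. Form $\mathcal F_1\cup\mathcal F_2$ for a disjunction, and $\{Z_1\cup Z_2:Z_1\in\mathcal F_1,\ Z_2\in\mathcal F_2\}$ for a conjunction.
2. Discard the members which are not minimal. If, for some $t\ge1$, more than $\Lambda^t$ members have $t$ elements, apply Proposition 2 to them, add the resulting set $Z$, and repeat this step.
3. Delete the members with more than $w$ elements.

Proposition 2 applies because $t\le2w\le B$. A set added in Step 2 was not accepted before, and it remains accepted throughout that step. So there are at most $(\mu+1)^{2w}$ additions. Each of them changes the answer on $R_d$ with probability less than $2^{-B}$.

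A given set of $t$ elements lies in $T$ with probability at most $(p^2/\mu)^t$. Hence Step 3 changes the answer on $T$ with probability at most

$$\sum_{t>w}(\Lambda p^2/\mu)^t=\sum_{t>w}p^{-t}\le p^{-w}.$$

Step 1 reproduces the gate exactly, Step 2 can only enlarge the collection of accepted sets, and Step 3 can only reduce it. Summing over the gates, the family $\mathcal F$ at the output satisfies

$$\Pr[\text{the circuit accepts }T\text{ and }\mathcal F\text{ does not}]\le s\,p^{-w},\tag{3.6}$$

$$\Pr[\mathcal F\text{ accepts }R_d\text{ and the circuit does not}]\le s\,(\mu+1)^{2w}2^{-B}.\tag{3.7}$$

If $\mathcal F$ is empty, (3.6) gives $s\ge p^w/2\ge2^w$.

Otherwise take a member of $\mathcal F$. Its elements involve at most $kw$ indices, and it lies in $R_d$ whenever $d$ vanishes at these indices. So the left side of (3.7) is at least $2^{-kw}-2^{-p}\ge2^{-kw-1}$. This gives $s\ge2^{B-O(w\log p)}\ge2^w$. □

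## 4. Updates which are valid for every right-hand side

From now on the elements of $E$ are numbered $1,\dots,\mu$.

The terms of a concave expression may change sign and cancel each other, so their zeros do not directly define a monotone circuit. We record instead the faces of a simplex on which they are affine. For piecewise linear homogeneous networks, a related subtraction of linear parts is used in [8, Proposition 3.2]. Let

$$\Delta=\Big\{y\in R^\mu:\ y\ge0,\ \sum_jy_j\le1\Big\},\qquad\Delta_T=\{y\in\Delta:\ y_j=0\ \ \forall\,j\in T\}.$$

The vertices of $\Delta$ are the origin and the unit vectors, which we denote by $y^1,\dots,y^\mu$.

PROPOSITION 3 *Let $h$ be represented by a concave expression over $\Delta$ of size $N$ and arity $r$. Then there is a monotone circuit with at most $N(4\mu+4)^{r+2}$ gates which accepts $T$ if and only if $h$ is affine on $\Delta_T$.*

Proof. We use the following elementary fact.

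(F) A nonnegative concave function on a convex set which vanishes at a relative interior point vanishes identically.

For a term $h_i$, let $\bar h_i$ be the affine function which agrees with it at the vertices of $\Delta$. The difference $h_i-\bar h_i$ is concave and nonnegative. If $h_i$ is affine on $\Delta_T$, the difference vanishes there. Otherwise, by (F), it is positive at the barycenter $y_T$ of $\Delta_T$.

We build the circuit term by term. An affine term receives the constant true. Consider next a term which, after renumbering, is $h=\varphi(h_1,\dots,h_r)$; the case of fewer arguments is the same. Let $I_0$ be the set of those $i\in[r]$ for which $h_i$ is not affine on $\Delta$. For $I\subseteq I_0$ put

$$K_I=\{z\in R^r:\ z\ge0,\ z_i=0\ \ \forall\,i\notin I\}.$$

Define an affine map $\Gamma:\Delta\to R^{r+1}$ and a concave function $G$ by

$$\Gamma(y)=(\bar h_1(y),\dots,\bar h_r(y),\bar h(y)),\qquad G(\gamma,z)=\varphi(\gamma_1+z_1,\dots,\gamma_r+z_r)-\gamma_{r+1}.$$

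We have $G(\Gamma(y),0)=0$ at each vertex $y$ of $\Delta$, and $G$ is nondecreasing in $z_i$ for $i\in I_0$. Hence $G$ is nonnegative, and in particular finite, on $\Gamma(\Delta)\times K_{I_0}$. With $z(y)=(h_i(y)-\bar h_i(y))_{i\in[r]}$,

$$h(y)-\bar h(y)=G(\Gamma(y),z(y)).\tag{4.8}$$

Call $(T,I)$ *flat* if $G$ vanishes on $\Gamma(\Delta_T)\times K_I$. We claim that $h$ is affine on $\Delta_T$ if and only if

$$\exists\,I\subseteq I_0:\quad(T,I)\text{ is flat, and }h_i\text{ is affine on }\Delta_T\text{ for all }i\in[r]\setminus I.\tag{4.9}$$

If (4.9) holds, then $z(y)\in K_I$ for $y\in\Delta_T$, and (4.8) shows that $h=\bar h$ there. Conversely, let $h$ be affine on $\Delta_T$, and let $I$ be the set of those $i$ for which $h_i$ is not. Then $(\Gamma(y_T),z(y_T))$ is a relative interior point of $\Gamma(\Delta_T)\times K_I$. By (4.8), $G$ vanishes at this point, so $(T,I)$ is flat by (F). This proves the claim.

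It remains to express flatness by a short disjunction. For $T\subseteq E$ put

$$T'=\{j:\ \Gamma(y^j)\notin\operatorname{aff}\Gamma(\Delta_T)\}\subseteq T.$$

The sets $\Gamma(\Delta_T)\subseteq\Gamma(\Delta_{T'})$ have the same affine hull. By (F), flatness of $(T,I)$ therefore implies flatness of $(T',I)$. This affine hull is generated by $\Gamma(0)$ and at most $r+1$ of the points $\Gamma(y^j)$. So the collection $\mathcal L$ of all sets $T'$ has at most $(\mu+1)^{r+1}$ members.

Flatness is preserved when the first component is enlarged. Thus $(T,I)$ is flat if and only if $T$ contains some $S\in\mathcal L$ for which $(S,I)$ is flat. Condition (4.9) becomes

$$\bigvee_{S\in\mathcal L,\ (S,I)\text{ flat}}\ \Big(\bigwedge_{j\in S}[\,j\in T\,]\ \wedge\bigwedge_{i\in[r]\setminus I}[\,h_i\text{ is affine on }\Delta_T\,]\Big).$$

This adds at most $2^r(\mu+1)^{r+1}(\mu+r+1)\le(4\mu+4)^{r+2}$ gates to those constructed for the earlier terms. □

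Call a right-hand side $b$ *admissible* for $A$ if $P(b)=\{x:Ax\le b\}$ is a full-dimensional polytope and no constraint is redundant. These are the standing assumptions of [12].

THEOREM 2 *For every $\varepsilon\in(0,1)$ there is a constant $c$ such that, for all sufficiently large $n$, there is an explicit integer matrix $A$ with $n$ columns, at most $n^c$ rows and entries of absolute value at most $n^c$, which has the following property.*

*Let $H$ be represented by a concave expression over $\{(x,b):Ax\le b\}$ of arity at most $n^{1-\varepsilon}$. If $H(\cdot,b)$ is a vertex penalty for $P(b)$ for every admissible $b$, then the expression has size at least $2^{n^{1-\varepsilon}}$.*

Proof. Choose $q\ge6$ with $5/q<\varepsilon$, and let $p=n-3$. The variables are $x\in R^p$ and $u=(u_0,u_1,u_2)$. Put $\ell_i(u)=i^2u_0-2iu_1+u_2$. For $y\in\Delta$ consider the system

$$\begin{aligned}a_jx-\ell_j(u)&\le y_j,&&j=1,\dots,\mu,\\-a_jx-\ell_{\mu+j}(u)&\le y_j,&&j=1,\dots,\mu,\\u\ge0,\qquad u_0+u_1+u_2&\le20\mu^2.\end{aligned}\tag{4.10}$$

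Let $A$ be its matrix and $b(y)$ its right-hand side. The number of rows and the entries of $A$ are polynomially bounded.

Each $b(y)$ is admissible. The feasible set is bounded because the $a_j$ span $R^p$. All constraints are strict at $x=0$, $u=(2,1,2)$. Finally, each constraint is the only active one at some feasible point with $x=0$:

- For the constraint containing $\ell_i$, with right-hand side $\eta\in[0,1]$, take $u=(2,2i,2i^2-\eta)$. Then $\ell_{i'}(u)=2(i'-i)^2-\eta$ for all $i'$.
- For the three sign constraints take $u=(0,1,4\mu+1)$, $(1,0,1)$ and $(3,1,0)$.
- For the last constraint take $u=4\mu^2(2,1,2)$.

The origin satisfies (4.10). The constraints active there are $u\ge0$ and the two constraints belonging to each $j$ with $y_j=0$. So the origin is a vertex if and only if $\{j:y_j=0\}$ is spanning.

Put $h(y)=H(0,b(y))$. Since $b(y)$ is affine in $y$, the function $h$ has a concave expression over $\Delta$ with the same size $N$ and arity $r$ as that of $H$. It is zero exactly when $\{j:y_j=0\}$ is spanning. In particular it vanishes at all vertices of $\Delta$, because $E$ remains spanning after the removal of one element.

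Hence $h$ is affine on $\Delta_T$ if and only if it vanishes on $\Delta_T$, that is, if and only if $T$ is spanning. Proposition 3 and Theorem 1 give

$$\log N\ge p^{1-5/q}-(r+2)\log(4\mu+4)\ge p^{1-5/q}-O(n^{1-\varepsilon}\log n).$$

For large $n$ this is at least $n^{1-\varepsilon}$. □

## 5. Updates for a single polytope

We now allow the expression to depend on $b$ in an arbitrary way. The proof of Theorem 2 used a different right-hand side for each set $T$. Here all the required patterns of active constraints have to occur in one polytope.

PROPOSITION 4 *Let $P$ be a polytope described by $m$ inequalities. Let $h$ be represented by a nonnegative concave expression over $P$ of size $N$ and arity $r$. Then there is a monotone circuit with at most $N(m+(r+1)2^r)$ gates which, for every $x\in P$, accepts the set of constraints active at $x$ if and only if $h(x)=0$.*

Proof. The zero set of a nonnegative affine function on $P$ is a face. It is either empty or consists of the points at which certain constraints are all active. So an affine term requires at most $m$ gates.

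Let $\varphi$ be concave and nonnegative on $R^r_+$, and suppose that $\varphi(z)=0$ for some $z\ge0$. If the support of $z'\ge0$ is contained in that of $z$, then $z=\tau z'+(1-\tau)z''$ for some $z''\ge0$ and $\tau\in(0,1)$. Hence $\varphi(z')=0$.

Consequently $\varphi(h_1(x),\dots,h_r(x))=0$ if and only if there is a set $I\subseteq[r]$ such that $\varphi$ vanishes at the incidence vector of $I$ and $h_i(x)=0$ for all $i\notin I$. This condition requires at most $(r+1)2^r$ further gates. □

THEOREM 3 *For every $\varepsilon\in(0,1/2)$ there is a constant $c$ such that, for infinitely many $n$, there is an explicit full-dimensional polytope $P\subset R^n$, given by at most $n^c$ inequalities with integer data of absolute value at most $n^c$, which has the following property.*

*Every nonnegative concave expression over $P$ of arity at most $n^{1/2-\varepsilon}$ which represents a vertex penalty has size at least $2^{n^{1/2-\varepsilon}}$.*

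Proof. Choose $q\ge6$ with $5/q<2\varepsilon$, let $p$ be large, and put $n=p^2+3p$. The variables are a vector $z=(z_0,z_1,z_1',\dots,z_p,z_p')$ and two symmetric $p\times p$ matrices $W^1,W^2$. Together they range over a space of dimension $n+1$. Let $K$ be the cone defined by

$$z_i'-(2j+1)z_i+j(j+1)z_0\ge0,\qquad i\in[p],\ \ j=0,\dots,\mu,\tag{5.11}$$

$$z_i'-2jz_i+j^2z_0+a_j^TW^\sigma a_j\pm(W^\sigma a_j)_l\ge0,\qquad i,l\in[p],\ \ j\in[\mu],\ \ \sigma=1,2.\tag{5.12}$$

*The polytope.* All inequalities are strict at $z_0=z_i'=1$, $z_i=0$, $W^1=W^2=0$. If all of them hold with equality, then (5.11) for $j=0,1,2$ gives $z=0$. The two signs in (5.12) then give $W^\sigma a_j=0$ for all $j$, so that $W^\sigma=0$. Thus $K$ is full-dimensional and pointed.

Let $P$ be the section of $K$ on which the left-hand sides of (5.11) and (5.12) sum to 1. It is a polytope of dimension $n$, and its vertices correspond to the extreme rays of $K$. The coefficient of $z_0$ in this sum is positive. Eliminating $z_0$ and clearing the denominator describes $P$ in $R^n$ by $m=O(p^2\mu)$ inequalities with polynomially bounded integer data. We identify a nonzero point of $K$ with its multiple in $P$.

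*Every basis gives a vertex.* Let $a_{j(1)},\dots,a_{j(p)}$ be a basis of $R^p$, and consider the point

$$z_0=1,\qquad z_i=j(i),\qquad z_i'=j(i)^2,\qquad W^1=W^2=0.\tag{5.13}$$

The slacks in (5.11) are $(j(i)-j)(j(i)-j-1)\ge0$, and those in (5.12) are $(j(i)-j)^2$. So the point is feasible, and a constraint (5.12) is active exactly when $j=j(i)$.

Take any solution of the active constraints, regarded as equations. From (5.11) with $j=j(i)-1$ and $j=j(i)$ we obtain $z_i=j(i)z_0$ and $z_i'=j(i)^2z_0$. From (5.12) we obtain $W^\sigma a_{j(i)}=0$ for all $i$, and hence $W^\sigma=0$. The solution is thus a multiple of (5.13), which is therefore a vertex.

*Every nonzero $d\in\{0,1\}^p$ gives a point which is not a vertex.* Consider

$$z=0,\qquad W^1=W^2=dd^T.\tag{5.14}$$

All constraints (5.11) are active. The slacks in (5.12) are $(a_jd)^2\pm(a_jd)d_l$. They are nonnegative because $a_jd$ is an integer, and they vanish when $j\in R_d$. Replacing either of the two matrices by zero gives another point of $K$. So (5.14) is the sum of two nonproportional points of $K$, and it is not a vertex.

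*The circuit.* Apply Proposition 4 to an expression for a vertex penalty. In the resulting circuit replace every input belonging to (5.11) by true. Replace every input belonging to a constraint (5.12) with index $j$ by "$j\in T$".

If $T$ is spanning, it contains a basis. The true inputs then include all constraints active at the corresponding vertex (5.13), so by monotonicity the circuit accepts. If $T=R_d$ with $d\ne0$, all true inputs are constraints active at (5.14), so the circuit rejects. By Theorem 1,

$$N\,(m+(r+1)2^r)\ge2^{p^{1-5/q}}.$$

Since $r\le n^{1/2-\varepsilon}=O(p^{1-2\varepsilon})=o(p^{1-5/q})$, the bound follows. □

The property in Theorem 3 does not depend on the description of $P$, so redundant constraints may be deleted.

REMARK 2 The conclusion of Theorem 3 persists for updates which only bound the dimension of the optimal set. Fix $s\ge1$, and require merely that $h$ vanish at all vertices and that it not vanish identically on any face of dimension $s$. Use matrices $W^1,\dots,W^{s+1}$ in (5.12), so that still $n=O(p^2)$. The point (5.14) is then a sum of $s+1$ linearly independent points of $K$. It lies in the relative interior of a face of $P$ of dimension at least $s$, so $h$ is positive there by (F). The rest of the proof is unchanged.

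## 6. Conclusion

The finite algorithm of Locatelli and Thoai uses a simple update in the nondegenerate case and an update based on pivoting in general. We have shown that, within the usual composition rule and for operations with at most $n^{1-\varepsilon}$ arguments, no short formula can replace the second update for all right-hand sides. For some matrices of polynomial size, every such formula has size at least $2^{n^{1-\varepsilon}}$, while the list of all bases gives $2^{O(n\log n)}$. For nonnegative expressions of arity at most $n^{1/2-\varepsilon}$, a single polytope already forces size $2^{n^{1/2-\varepsilon}}$.

These bounds concern the form of the update. They do not limit its evaluation time, which is polynomial for $\tilde g$, and they do not exclude other ways of making a branch-and-bound algorithm finite.

Two questions remain open. The first is whether Theorem 3 holds without the nonnegativity restriction, which its proof uses in an essential way. The second is whether its exponent $1/2$ can be raised to $1$.

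## References

1. Alon, N. and Boppana, R.B. (1987) The monotone circuit complexity of Boolean functions, *Combinatorica* 7: 1–22.
2. Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021) Improved bounds for the sunflower lemma, *Annals of Mathematics* 194: 795–815.
3. Amos, B., Xu, L. and Kolter, J.Z. (2017) Input convex neural networks, *Proceedings of ICML 2017*; arXiv:1609.07152.
4. Cavalar, B., Fabris, T.B., Mukhopadhyay, P., Srinivasan, S. and Yehudayoff, A. (2025) Negations are powerful even in small depth, arXiv:2512.19515.
5. Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021) Thresholds versus fractional expectation-thresholds, *Annals of Mathematics* 194: 475–495.
6. Göös, M., Kamath, P., Robere, R. and Sokolov, D. (2019) Adventures in monotone complexity and TFNP, *Proceedings of ITCS 2019*.
7. Grant, M., Boyd, S. and Ye, Y. (2006) Disciplined convex programming, in L. Liberti and N. Maculan (eds.), *Global Optimization: From Theory to Implementation*, pp. 155–210, Springer, New York.
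8. Hertrich, C. and Loho, G. (2024) Neural networks and (virtual) extended formulations, arXiv:2411.03006.
9. Hertrich, C. and Stargalla, M. (2026) Tropical circuits with scalar multiplication gates, arXiv:2607.11540.
10. Jukna, S. and Seiwert, H. (2019) Greedy can beat pure dynamic programming, *Information Processing Letters* 142: 90–95.
11. Jukna, S. and Seiwert, H. (2020) Approximation limitations of pure dynamic programming, *SIAM Journal on Computing* 49.
12. Locatelli, M. and Thoai, N.V. (2000) Finite exact branch-and-bound algorithms for concave minimization over polytopes, *Journal of Global Optimization* 18: 107–128.
13. Lovett, S., Meka, R., Mertz, I., Pitassi, T. and Zhang, J. (2022) Lifting with sunflowers, *Proceedings of ITCS 2022*.
14. Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022) A second moment proof of the spread lemma, arXiv:2209.11347.
15. Razborov, A.A. (1985) Lower bounds on the monotone complexity of some Boolean functions, *Soviet Mathematics Doklady* 31: 354–357.
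16. Rossman, B. (2014) The monotone complexity of $k$-clique on random graphs, *SIAM Journal on Computing* 43: 256–279.
17. Sauer, N. (1972) On the density of families of sets, *Journal of Combinatorial Theory, Series A* 13: 145–147.
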